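# The Number of Neurons Needed to Approximate a Region by Convex Recursive Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many half-spaces, or hidden neurons, a convex recursive deletion (CoRD) region needs in order to approximate a given region of $\mathbb R^n$ to within volume $\varepsilon$. For compact regions with $C^2$ boundary in dimension $n=2$ or $3$ there are exactly two answers. The order is $\varepsilon^{-(n-1)/2}$ if the boundary consists of nested convex hypersurfaces, and $\varepsilon^{-n/2}$ otherwise. For $n\ge4$ the second rate holds for an open dense set of the non-nested regions, including any two disjoint balls, but it fails for a solid torus. By comparison, unrestricted two-layer nets approximate two balls with $O(1/\varepsilon)$ neurons in each fixed dimension. We also show that a bounded polyhedral region is either CoRD up to a null set or needs order $1/\varepsilon$ half-spaces.

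## §1 Introduction

A *two-layer net* with $m$ hidden neurons tests an input $x\in\mathbb R^n$ for membership in $m$ half-spaces, and accepts $x$ if a weighted sum of the results reaches a threshold. A *CoRD region* is a set
$$T=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\dots\cup(C_{p-1}\setminus C_p),\tag{1.1}$$
where $C_1\supset\dots\supset C_p$ are convex polytopes, possibly unbounded or empty. Its *size* is the number of distinct half-spaces used to describe the $C_k$. Shonkwiler [9] proved that a two-layer net on these half-spaces implements $T$; see also [3].

To measure how far this construction reaches, write $|\cdot|$ for the volume of a set and put
$$m(S,\varepsilon)=\text{the least size of a CoRD region }T\text{ with }|S\triangle T|\le\varepsilon .$$
Throughout, $n\ge2$, the region $S$ is fixed, and $\varepsilon\to0$. Constants may depend on $S$ and $n$.

We consider two kinds of target. A *polyhedral region* is a finite union of compact $n$-dimensional convex polytopes. A *smooth region* is a nonempty compact set $S=\{\psi\ge0\}$, where $\psi$ is $C^2$ and $\nabla\psi\ne0$ on $\Sigma=\{\psi=0\}$. Smooth regions are considered close when they have defining functions that are close in $C^2$. A smooth region is a *nest* if $\Sigma$ is the union of the boundaries of convex bodies, each in the interior of the one before. Nests are thus the smooth counterparts of (1.1).

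It is known that two-layer nets implement more than the CoRD regions; see [8], [1] for the planar theory. In solid modelling it is known that the decomposition of a polyhedron by alternating convex hulls may fail to terminate [10]. These results concern exact representation. On the Boolean cube, CoRD regions are the linear decision lists, and lower bounds exponential in the dimension were obtained from monochromatic rectangles in [11], [5]. For a convex body, the upper bound $O(\varepsilon^{-(n-1)/2})$ is classical [7], [2]. We know of no earlier determination of $m(S,\varepsilon)$ for a smooth region that is not a nest.

We prove that every smooth region has $m(S,\varepsilon)=O(\varepsilon^{-n/2})$. In the plane and in space this order is attained by *every* smooth region other than a nest. Leaving the class of nests, however slightly, therefore costs as much as adding one dimension. For $n\ge4$ the same is true generically, but not always. The constructions are in §2. In §3 we find finite sets of boundary points which obstruct one another's deletion. The Main Lemma of §4 converts such a set into a lower bound.

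Two ideas come from elsewhere. Counting convex pieces by the volume they occupy in a thin curved shell goes back at least to Chazelle [6]. The case analysis in §3 is suggested by Kuiper's top-sets and top-cycles of tight surfaces; see [4].

## §2 CoRD Approximations

A *list* of length $m$ consists of closed half-spaces $H_1,\dots,H_m$ and labels $b_1,\dots,b_{m+1}\in\{0,1\}$. Put
$$K_0=\mathbb R^n,\qquad K_i=H_1\cap\dots\cap H_i,\qquad K_{m+1}=\emptyset,\qquad P_i=K_{i-1}\setminus K_i .\tag{2.1}$$
The *cells* $P_i$ are convex and partition $\mathbb R^n$. The region of the list is the union of the cells labelled 1.

Writing down the half-spaces of $C_1$, then those of $C_2$, and so on, without repetitions, turns (1.1) into a list, up to a null set. Conversely, the sets $K_i$ with $b_i\neq b_{i+1}$, preceded by $\mathbb R^n$ if $b_1=1$, represent the region of a list in the form (1.1). So $m(S,\varepsilon)$ is the least length of a list with error at most $\varepsilon$.

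We use the theorem of Dudley [7] and Bronshtein–Ivanov [2]: a convex body in $\mathbb R^d$ is contained in a polytope with $O(\delta^{-(d-1)/2})$ facets that lies within distance $\delta$ of it.

**Theorem 1.**

(a) *A smooth region has $m(S,\varepsilon)=O(\varepsilon^{-n/2})$.*

(b) *A polyhedral region has $m(S,\varepsilon)=O(1/\varepsilon)$.*

(c) *A nest has $m(S,\varepsilon)=O(\varepsilon^{-(n-1)/2})$. For $n\ge4$, so does the solid torus*
$$S_n=\{(x,y)\in\mathbb R^2\times\mathbb R^{n-2}:(|x|-2)^2+|y|^2\le1\}.$$

**Proof.** For (a) and (b), take a cube $W$ with $S$ in its interior, and begin the list by giving label 0 to the outside of $W$. Suppose $\psi=u-v$ with $u,v$ convex on $W$.

A *1-rule* is a pair $(\ell,t)$, where $t$ is a number and $\ell$ is an affine function with $\ell\le u$ on $W$. A *0-rule* is defined likewise with $v$. A rule *fires* at $x$ if $\ell(x)>t$. Given finitely many rules, sort them by decreasing $t$ and label $x$ by the first one that fires. On $W$ this is a list.

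If some 1-rule satisfies
$$v(x)\le t<\ell(x),\tag{2.2}$$
then $x$ receives label 1. Indeed, a 0-rule $(\ell',t')$ firing at $x$ has $t'<v(x)\le t$, so it comes later. The symmetric statement holds for label 0.

(a) Take $v=\lambda|x|^2$ and $u=v+\psi$, with $\lambda$ large enough to make $u$ convex on $W$. There is a constant $\Lambda$ such that $u$ and $v$ exceed their tangent affine functions at $y\in W$ by at most $\Lambda|x-y|^2$.

For $\rho=\delta,2\delta,4\delta,\dots$ up to $\max_W|\psi|$, consider the band $\{x\in W:\rho\le|\psi(x)|<2\rho\}$. It lies within $O(\rho)$ of $\Sigma$. It is therefore covered by $O(\rho^{-(n-1)/2})$ balls of radius $\sqrt{\rho/(4\Lambda)}$ with centres in $W$. For each centre $y$, take as 1-rules the tangent function of $u$ at $y$, paired with all $t\in(\rho/2)\mathbb Z$ such that $|t-u(y)|\le C\sqrt\rho$. Take 0-rules from $v$ in the same way. This gives $O(\rho^{-n/2})$ rules for the band, and $O(\delta^{-n/2})$ in all.

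Suppose $\rho\le\psi(x)<2\rho$. Choose a ball containing $x$, with tangent function $\ell$, and choose $t\in(\rho/2)\mathbb Z$ with $u(x)-\rho\le t<u(x)-\rho/2$. If $C$ is large, $(\ell,t)$ is one of our rules. Since $\ell(x)\ge u(x)-\rho/4$, it satisfies (2.2). Negative values of $\psi$ are treated symmetrically. Errors are thus confined to $W\cap\{|\psi|<\delta\}$, which has volume $O(\delta)$.

(b) Let $\psi$ be the signed distance to $\partial S$ in the maximum norm. It is continuous and piecewise linear, hence a difference $u-v$ of convex piecewise linear functions. Pair each affine piece of $u$ or $v$ with every multiple of $\delta$ in an interval containing $u(W)\cup v(W)$. These $O(1/\delta)$ rules classify correctly wherever $|\psi|>\delta$.

(c) For a nest, replace each body by a polytope as in [7], [2], and list the half-spaces in order.

For the torus, let $K=\{|y|\le1,\ |x|\le2+\sqrt{1-|y|^2}\}$ and $g(s)=2-\sqrt{1-s^2}$. Then $K$ is convex, $g$ is increasing on $[0,1]$, and $S_n=K\cap\{|x|\ge g(|y|)\}$. First give label 0 to the outside of a polytope approximating $K$.

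Next let $\delta=1/J$ and $s_j=1-j\delta$. In each of the two factors, use a polytope approximating the unit ball to obtain a gauge with $(1-\delta)|\cdot|\le\|\cdot\|\le|\cdot|$. For $j=0,\dots,J-1$ append the two instructions

> if $\|x\|>g(s_j)$, output 1; if $\|y\|>s_{j+1}$, output 0.

A point of $K$ with $s_{j+1}<\|y\|\le s_j$ receives label 1 exactly when $\|x\|>g(s_j)$. Since $\|x\|$ and $s_j$ are within $O(\delta)$ of $|x|$ and $|y|$, such a point is misclassified only if it is within $O(\delta)$ of $\partial S_n$. The total error is $O(\delta)$, and the length is
$$O\big(\delta^{-(n-1)/2}+\delta^{-1}(\delta^{-1/2}+\delta^{-(n-3)/2})\big).$$
For $n\ge4$ this is $O(\delta^{-(n-1)/2})$. ∎

## §3 Pinned Sets

Call $a\in\partial S$ *regular* if $S=\{\psi\ge0\}$ near $a$, for a $C^2$ function with $\nabla\psi(a)\ne0$. Let $T_a=\nabla\psi(a)^\perp$, and let $Q_a(v)=D^2\psi(a)[v,v]$ for $v\in T_a$. Up to a positive factor, $Q_a$ does not depend on the choice of $\psi$.

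The point $a$ is *elliptic* if $Q_a$ is definite. The other boundary points near $a$ then lie strictly on one side of the tangent hyperplane $a+T_a$. We call the opposite open side the *outer side* at $a$.

**Definition.** A regular point $a$ is *held* by a finite set $A$ if $A$ has points strictly on both sides of $a+T_a$. It is *pinned* by $A$ if, in addition, $Q_a$ has one and the same strict sign on all nonzero $v\in T_a$ that are orthogonal to some member of
$$N(a,A)=\{\nu:|\nu|=1,\ \nu\cdot(q-a)\le0\text{ for all }q\in A\}.$$
A nonempty finite set $A$ of regular points is a *held set*, or a *pinned set*, if each of its points is held, or pinned, by $A$.

Thus a cut through a pinned point that spares $A$ must cross the boundary transversally, and only along directions in which the boundary bends. Enlarging $A$ preserves both properties of $a$. An elliptic point is pinned as soon as it is held.

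A *facing pair* consists of two elliptic points, each on the outer side at the other.

**Lemma 1.** *A region with a facing pair $a,b$ has a pinned set.*

**Proof.** Add boundary points $a'\ne a$ and $b'\neq b$ very close to $a$ and $b$. All four points are elliptic. Each of $a,a'$ has the other strictly on its inner side and has $b$ on its outer side. The same holds with the roles of $a$ and $b$ exchanged. ∎

For the rest of this section $S$ is smooth and $\Sigma'$ is a nonempty union of components of $\Sigma$. A *contact set* is the intersection of $\Sigma'$ with a supporting hyperplane of its convex hull. It is *split* if some hyperplane misses it and has points of it on both sides.

Call an affine function *generic* if all its critical points on $\Sigma$ are nondegenerate. Generic functions are dense, by Sard's theorem for the $C^1$ Gauss map. A local maximum $a$ of a generic $\ell$ on $\Sigma$ is elliptic, with outer side $\{\ell>\ell(a)\}$.

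**Lemma 2.** *If $\Sigma'$ has a split contact set, then $S$ has a facing pair.*

**Proof.** Choose affine functions $z,x$ such that $z\le0$ on $\Sigma'$, the contact set is $Z=\Sigma'\cap\{z=0\}$, and $\{x=0\}$ splits $Z$. For small $s>0$ choose generic functions $\ell_\pm=z\pm sx+O(s^2)$. Let $a_s$ maximize $\ell_+$ on $\Sigma'\cap\{x\le0\}$, and let $b_s$ maximize $\ell_-$ on $\Sigma'\cap\{x\ge0\}$.

As $s\to0$, all limit points of $a_s$ lie in $Z\cap\{x\le0\}$, on which $x$ has a maximum $x_0<0$. So for small $s$ the point $a_s$ is a local maximum of $\ell_+$ on $\Sigma$. Comparison with a point of $Z$ where $x=x_0$ gives
$$0\ge z(a_s)\ge s\,(x_0-x(a_s))-O(s^2).$$
Hence $z(a_s)=o(s)$. The same reasoning applies to $b_s$. Both $\ell_+(b_s)-\ell_+(a_s)$ and $\ell_-(a_s)-\ell_-(b_s)$ therefore equal $s\,(x(b_s)-x(a_s))+o(s)$, which is positive for small $s$. ∎

An ordinary torus in $\mathbb R^3$ has no facing pair, so we need a second source of pinned points. For $n=3$, a *rim* is a nonconvex contact set $Z$ which contains the boundary of $D=\operatorname{conv}Z$, the boundary being taken in the supporting plane. Its *opening* $\Omega=D\setminus Z$ is a nonempty open subset of that plane, with $\partial\Omega\subset Z$.

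Choose coordinates so that the plane is $z=0$ and $\Sigma'\subset\{z\le0\}$. Near $Z$, the surface is the graph of a $C^2$ function $F\le0$ which vanishes exactly on $Z$, and $\nabla F=0$ on $Z$. By compactness this graph contains $\Sigma'\cap\{z\ge-t_0\}$ for some $t_0>0$.

**Lemma 3.** *Let $Z$ be a rim as above, let $Y\subset\{z<0\}$ be compact, and let $\delta>0$. There is a finite set $A_0\subset\Sigma'$, with $\operatorname{conv}A_0$ within Hausdorff distance $\delta$ of $\operatorname{conv}\overline\Omega$, such that for every $q\in Y$ each point of $A_0$ is pinned by $A_0\cup\{q\}$.*

**Proof.** For $0<t<t_0$ let $\Gamma_t$ be the part of $\Sigma'\cap\{z=-t\}$ lying under $D$. It is compact and lies under $\Omega$. By Sard's theorem for $C^2$ functions of two variables, $-t$ is a regular value of $F$ for almost all $t$, and then $\Gamma_t$ is a finite union of closed $C^2$ curves.

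As $t\to0$, the set $\Gamma_t$ converges to $\partial\Omega$ and the tangent planes along it converge to $z=0$. Fix a regular $t$ so small that $\operatorname{conv}\Gamma_t$ is within $\delta/2$ of $\operatorname{conv}\overline\Omega$, and $Y$ is strictly below all these tangent planes. The constants $c,C>0$ below depend only on $\Sigma'$, $Y$ and this $t$.

*Choice of the points.* Let $\kappa$ be the absolute curvature of $\Gamma_t$. Fix a large number $L$, and divide the circle of horizontal directions into half-open arcs of a small length $\alpha$. The unit normals of $\Gamma_t$ at points with $\kappa<L\alpha$ form a set of measure at most
$$2\int_{\kappa<L\alpha}\kappa\,ds\le2L\alpha\cdot\operatorname{length}\{0<\kappa<L\alpha\}=o(\alpha).$$
So, for small $\alpha$, every arc contains a direction whose linear function is maximized over $\Gamma_t$ at a point with $\kappa\ge L\alpha$. Choose one such point for each arc, and let $A_0$ be the set of chosen points. As $\alpha\to0$, $\operatorname{conv}A_0$ tends to $\operatorname{conv}\Gamma_t$.

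At $a\in A_0$, let $e$ be the unit tangent of $\Gamma_t$ and $f$ the horizontal unit normal pointing into $\operatorname{conv}\Gamma_t$. Consecutive chosen points have distinct outer normals, at most $2\alpha$ apart. The two neighbours of $a$ therefore lie in directions
$$e+\alpha_1f\quad\text{and}\quad-e+\alpha_2f,\qquad0<\alpha_1,\alpha_2\le3\alpha.\tag{3.1}$$

*The point $a$ is held.* Project to the plane $z=0$. The ray from $a$ in direction $-f$ reaches $\partial D$, where $F=0$, without meeting $\Gamma_t$ again. The boundary of the open set $\{F>-t\}$ lies in $\{F=-t\}$, so $F>-t$ along this segment. Hence $\nabla F=-\sigma f$ at $a$, with $\sigma\ge c$.

It follows that $T_a$ is spanned by $e$ and $\tau=f-\sigma e_3$, where $e_3$ is the upward unit vector. It also follows that $f$ points above the tangent plane. The neighbours of $a$ are thus above this plane, while $q$ is below it.

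*The point $a$ is pinned.* By compactness,
$$q-a=\lambda_1e+\lambda_2\tau-\lambda_3f,\qquad|\lambda_i|\le C,\quad\lambda_3\ge c.$$
Let $\nu\in N(a,A_0\cup\{q\})$. From (3.1) we get $\nu\cdot f\le0$ and $|\nu\cdot e|\le3\alpha|\nu\cdot f|$. From $\nu\cdot(q-a)\le0$ we then get $|\nu\cdot f|\le C(|\nu\cdot e|+|\nu\cdot\tau|)$. For small $\alpha$ these inequalities give $\nu\cdot\tau\ne0$ and $|\nu\cdot e|\le C\alpha|\nu\cdot\tau|$. So $T_a\cap\nu^\perp$ is spanned by a vector $e+\beta\tau$ with $|\beta|\le C\alpha$.

Differentiating $F=-t$ twice along the curve gives $D^2F[e,e]=\sigma\kappa$. Up to a nonzero factor depending only on $a$, the value $Q_a(e+\beta\tau)$ equals
$$D^2F[e+\beta f,\,e+\beta f]\ge cL\alpha-C\alpha.$$
This is positive if $L$ was chosen larger than $C/c$. ∎

**Theorem 2.** *Let $S$ be a smooth region which is not a nest. If $n=2$ or $3$, then $S$ has a pinned set. For every $n$, there are smooth regions arbitrarily close to $S$ that have a facing pair.*

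**Proof.** Start with $\Sigma'=\Sigma$ and $K=\operatorname{conv}\Sigma'$. Every exposed face of $K$ is the convex hull of a contact set. So if all contact sets are convex, then $\partial K\subset\Sigma'$. By invariance of domain $\partial K$ is then a component of $\Sigma'$, and the other components lie in the interior of $K$. Delete this component and repeat. Since $S$ is not a nest, we reach a $\Sigma'$ with a nonconvex contact set.

Take two points $a,b$ of this contact set, and let $\nu$ be the outer normal of its hyperplane. Let $\chi$ be a smooth compactly supported function whose maximum is attained exactly at $a$ and $b$. For small $s>0$, the diffeomorphism $x\mapsto x+s\chi(x)\nu$ carries $\Sigma'$ to a hypersurface with a two-point contact set. Lemma 2 now proves the last assertion.

For $n=2$, a nonconvex contact set lies on a line and is already split, so Lemmas 1 and 2 apply. For $n=3$ there are three cases.

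*Case 1: some nonconvex contact set $Z$ is not a rim.* Take as origin a boundary point of $\operatorname{conv}Z$ which is not in $Z$. We can choose coordinates so that $\Sigma'\subset\{z\le0\}$, $Z\subset\{z=0,\ y\le0\}$, and $Z$ meets both halves of the $x$-axis.

For $\beta\in[-1,1]$ the maximum of $y+\beta x$ on $Z$ is nonnegative. Since $0\notin Z$, no maximizer has $x=0$. For $\beta=1$ all maximizers have $x>0$, and for $\beta=-1$ all have $x<0$.

As $s\downarrow0$, maximizers of $z+s(y+\beta x)$ on $\Sigma'$ accumulate only at maximizers of $y+\beta x$ on $Z$, and this remains true if $\beta$ varies along a convergent sequence. So for some fixed $s>0$ the maximizers on $\Sigma'$ have the same three properties. The set of $\beta$ having a maximizer with $x>0$ and the set having one with $x<0$ are closed and nonempty, and they cover $[-1,1]$. They must meet. This gives a split contact set, and Lemmas 1 and 2 apply.

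*Case 2: there are two rims in different planes.* Each opening spans its own plane, so it has a point at depth more than $2\delta$ beneath the other plane, for some $\delta>0$. Apply Lemma 3 to each rim, taking for $Y$ the points of $\Sigma'$ at depth at least $\delta$ beneath its plane. Each of the two resulting sets contains a point $q$ of the kind required by the other. Their union is a pinned set.

*Case 3: there is just one nonconvex contact set, and it is a rim.* Use the notation preceding Lemma 3, and put $M=\Sigma'\cap\operatorname{int}K$. The set $M$ is nonempty, since $\Sigma'\subset\partial K$ would force $\Sigma'=\partial K$. The set $\partial K\cap\{z<0\}$ lies in $\Sigma'$ and is open there, by invariance of domain. Hence $M\cap\{z\le-t\}$ is compact for every $t>0$.

A point of $M$ with $z\ge-t_0$ lies under $\Omega$. Indeed, the highest point of $K$ directly above it cannot be a second point of the graph of $F$, so it belongs to $\partial K\setminus\Sigma'=\Omega$.

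Translate horizontally so that $\max_{\overline\Omega}y=0$. For $\xi\in\Omega$ near $Z$ we have
$$|F(\xi)|=o(\operatorname{dist}(\xi,Z)),\qquad\operatorname{dist}(\xi,Z)\le-y(\xi).$$
Therefore $y/z\to+\infty$ as $z\to0$ in $M$. So $y/z$ attains its minimum $\beta$ on a nonempty compact set $Z'\subset M$. The function $\ell_0=y-\beta z$ vanishes on $Z'$ and is negative elsewhere on $M$.

Let $X$ be a compact neighbourhood of $Z'$ in $M$. For small $s>0$, the maximum of $\ell_0+sz$ on $X$ is negative and exceeds all values on the relative boundary of $X$. Its maximum on $\overline\Omega$ is still $0$. A nearby generic function thus yields an elliptic point $b\in M$ with a point of $\overline\Omega$ on its outer side.

Take $b'\ne b$ in $M$ close enough to have the same properties. Apply Lemma 3 with $Y=\{b\}$ and with $\delta$ so small that $A_0$ meets the outer sides at $b$ and at $b'$. Then $A_0\cup\{b,b'\}$ is a pinned set. ∎

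## §4 Lower Bounds from Pinned Sets

**Main Lemma.** *Let $S$ be a smooth or polyhedral region. There is $c>0$ such that the following hold for all small $\varepsilon$.*

(a) *If $S$ has a held set, then $m(S,\varepsilon)\ge c/\varepsilon$.*

(b) *If $S$ has a pinned set, then $m(S,\varepsilon)\ge c\,\varepsilon^{-n/2}$.*

(c) *If $S$ has an elliptic point, then $m(S,\varepsilon)\ge c\,\varepsilon^{-(n-1)/2}$.*

**Proof.** Let $A$ be the set in (a) or (b). At each $a\in A$ fix a local defining function $\psi$. In (b), replace $\psi$ by $-\psi$ if necessary, so that the sign in the definition of pinning is positive. We use only that, near $a$, one of the sets $\{\psi>0\}$, $\{\psi<0\}$ lies in $S$ and the other lies outside.

By compactness of the unit sphere there is $\gamma>0$ with the following property. If $a\in A$ and a unit vector $\nu$ satisfies $\nu\cdot(q-a)\le\gamma$ for all $q\in A$, then

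(i) the projection of $\nu$ on $T_a$ has length at least $\gamma$;

(ii) in case (b), $D^2\psi(a)[v,v]\ge\gamma$ for every unit $v$ with $|\nabla\psi(a)\cdot v|\le\gamma$ and $|\nu\cdot v|\le\gamma$.

Fix $r<\gamma/2$ so small that $\nabla\psi$ and $D^2\psi$ are as nearly constant as required below on each ball $B(a,r)$. Neither $r$ nor any later constant depends on the list or on $\varepsilon$.

*The first ball to be deleted.* Consider a list of length $m$ with error at most $\varepsilon$, in the notation (2.1). Let $K_k$ be the last of the $K_i$ which meets all the balls $B(q,r)$, $q\in A$. Choose points $\tilde q\in K_k\cap B(q,r)$. The set $K_{k+1}$ misses one of the balls, say $B=B(a,r)$. For small $\eta>0$ put
$$U=\{x\in B(a,r/2):0<\psi(x)<\eta\},\qquad\text{so that }|U|\ge c\eta .$$

Since $a$ is held, some $q\in A$ has $\nabla\psi(a)\cdot(q-a)<0$. As $r$ is small, $\nabla\psi(x)\cdot(\tilde q-x)\le-1/\Lambda$ throughout $B$, for a constant $\Lambda$. For small $\eta$ the homothety
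$$h(x)=x+\Lambda\eta(\tilde q-x)$$
therefore maps $U$ into $B\cap\{\psi<0\}$, and its Jacobian is at least $1/2$. Let $V$ be the set of $x\in U$ such that both $x$ and $h(x)$ are classified correctly. Then
$$|V|\ge c\eta-3\varepsilon.\tag{4.1}$$

*The pieces $V_i=V\cap P_i$ are thin.* Let $x\in V_i$. Then $i\le k+1$, so $K_{i-1}$ contains $x$ and $\tilde q$, and hence $h(x)$. The points $x$ and $h(x)$ have different labels, so $h(x)\in K_i$. Since $h(x)\in B$, this forces $i\le k$.

The hyperplane $\partial H_i$ thus meets the segment from $x$ to $h(x)$, which lies in $B$. In particular
$$\operatorname{dist}(x,\partial H_i)\le C\eta\qquad(x\in V_i).\tag{4.2}$$
Moreover $H_i$ contains all the points $\tilde q$. Its outer unit normal $\nu$ therefore satisfies $\nu\cdot(q-a)\le2r<\gamma$ for all $q\in A$, and (i) and (ii) apply to it.

Let $\pi$ be the orthogonal projection onto $T_a\cap\nu^\perp$. By (i) and the choice of $r$, the map $x\mapsto(\psi(x),\ \nu\cdot x,\ \pi x)$ is bi-Lipschitz on $B$ with uniform constants. On $V_i$ its first two coordinates vary by $O(\eta)$. Hence
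$$|V_i|\le C\eta^2(\operatorname{diam}V_i)^{n-2}.\tag{4.3}$$
With (4.1) this gives $c\eta\le3\varepsilon+Cm\eta^2$. Taking $\eta$ to be a large constant multiple of $\varepsilon$ proves (a).

*Long pieces cause errors.* In case (b), put $w=5\sqrt{\eta/\gamma}$. Suppose $x,y\in V_i$ and $|x-y|\ge w$, and let $v$ be the unit vector along $y-x$. By (4.2), $|\nu\cdot v|\le C\eta/w$. By the mean value theorem, $|\nabla\psi\cdot v|\le\eta/w$ somewhere on the segment. For small $\eta$, (ii) and the choice of $r$ give $D^2\psi[v,v]\ge\gamma/2$ throughout $B$. Consequently
$$\psi\Big(\frac{x+y}2\Big)\le\eta-\frac{\gamma}{16}|x-y|^2<0 .$$
The midpoint belongs to the convex cell $P_i$, so it is misclassified.

If $\operatorname{diam}V_i>2w$, choose $y,y'\in V_i$ more than $2w$ apart. Every point of $V_i$ is at distance at least $w$ from one of them. The two homotheties of ratio $1/2$ centred at $y$ and $y'$ then show that $|V_i|\le2^{n+1}\varepsilon_i$, where $\varepsilon_i$ is the misclassified volume in $P_i$. For the remaining pieces we use (4.3). Summing over $i$ gives
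$$c\eta\le(3+2^{n+1})\varepsilon+Cm\,\eta^{1+n/2}.$$
Taking $\eta$ to be a large constant multiple of $\varepsilon$ proves (b).

For (c), define $U$ at the elliptic point, with the sign of $\psi$ chosen to make $Q_a$ positive. Let $V_i$ be the correctly classified part of $U\cap P_i$. Now (ii) holds with no condition involving $\nu$, so the midpoint argument applies again. A piece of diameter at most $2w$ has volume at most $C\eta w^{n-1}$. Hence $c\eta\le C\varepsilon+C(m+1)\eta^{(n+1)/2}$, and (c) follows in the same way. ∎

**Main Theorem.** *Let $n\ge2$.*

(a) *Every nest has $m(S,\varepsilon)=\Theta(\varepsilon^{-(n-1)/2})$.*

(b) *For $n=2$ and $3$, every other smooth region has $m(S,\varepsilon)=\Theta(\varepsilon^{-n/2})$.*

(c) *For every $n$, a smooth region with a facing pair has $m(S,\varepsilon)=\Theta(\varepsilon^{-n/2})$, and these regions are open and dense among the smooth regions that are not nests. For $n\ge4$, the torus $S_n$ is not a nest, yet has $m(S_n,\varepsilon)=\Theta(\varepsilon^{-(n-1)/2})$.*

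(d) *A polyhedral region either agrees with a CoRD region up to a null set, or has $m(S,\varepsilon)=\Theta(1/\varepsilon)$.*

**Proof.** All upper bounds are in Theorem 1. The point of a smooth region farthest from the origin is elliptic, which gives the lower bounds for nests and for $S_n$. The torus is not a nest because it is nonconvex and has connected boundary. A facing pair persists under small $C^2$ perturbations. The rest of (b) and (c) follows from Lemma 1, Theorem 2 and the Main Lemma.

For (d), form the arrangement of the facet hyperplanes of the polytopes making up $S$. Call a relatively open $(n-1)$-face of it a *wall* if $S$ lies on exactly one side of that face. Points of walls are regular. We build a list from half-spaces of the arrangement. Let $K$ be the intersection of those chosen so far, and let $G$ be the union of the walls in the interior of $K$.

If $G$ is empty, one label is correct almost everywhere on $K$, and we stop. Suppose instead that some wall in $G$ has no point of $G$ strictly on one side of its hyperplane. Cut off that side. The interior of the new cell is convex and meets no wall, so it can be labelled correctly almost everywhere. The chosen wall then leaves $G$.

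If this process runs to the end, $S$ is CoRD up to a null set. Otherwise we reach a nonempty $G$ in which every wall has points of $G$ strictly on both sides of its hyperplane. Choosing two such points for each wall gives a held set, and the Main Lemma applies. ∎

**Remark.** The lower bounds cannot be avoided by implementing the approximating CoRD region $T$ with a different two-layer net. Having finite volume, $T$ is polyhedral up to a null set. By part (a) of the Main Lemma it has no held set, so the process above runs to the end. It uses each hyperplane containing a wall at most once, and any two-layer net for $T$ must have a neuron on each of these hyperplanes.

Finally we compare CoRD regions with arbitrary two-layer nets.

**Corollary A.** *Let $S$ be the union of two disjoint closed balls in $\mathbb R^n$. Then $m(S,\varepsilon)=\Theta(\varepsilon^{-n/2})$, whereas a two-layer net with $O(1/\varepsilon)$ hidden neurons classifies $S$ with error at most $\varepsilon$.*

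**Proof.** The two nearest points of the balls are a facing pair. For the second assertion, $S$ is defined by the polynomial
$$\psi=-(|x-c_1|^2-r_1^2)(|x-c_2|^2-r_2^2).$$
Every polynomial is a finite linear combination of powers of linear forms. On a cube $W$ containing $S$, each power is within $\delta$ of a staircase function with $O(1/\delta)$ steps. Threshold the resulting approximation to $\psi$ at zero, and reject the outside of $W$ with $2n$ further neurons of large weight. Errors occur only where $|\psi|=O(\delta)$ in $W$, a set of volume $O(\delta)$. ∎

**Corollary B.** *The region $S=[0,1]^2\cup[3,4]^2$ is implemented exactly by a two-layer net with ten hidden neurons, but $m(S,\varepsilon)=\Theta(1/\varepsilon)$.*

**Proof.** Put $I=[0,1]\cup[3,4]$. A point $(x,y)$ lies in $S$ exactly when
$$\mathbf 1_I(x)+\mathbf 1_I(y)+\mathbf 1_{[-1,1]}(x-y)\ge3,$$
and the left side uses ten half-planes. The points $(1,\tfrac12)$, $(\tfrac12,1)$, $(3,\tfrac72)$, $(\tfrac72,3)$ form a held set. ∎

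For $n\ge4$ we do not know whether a smooth region can have a rate strictly between $\varepsilon^{-(n-1)/2}$ and $\varepsilon^{-n/2}$.
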